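\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\cov}{cov}

\title{Low-Rate Privacy Amplification and the Multi-Way Number Partitioning Problem for Almost Every Memoryless Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the deterministic extraction of a secret key of rate $R$ from $n$ copies of a known source with $m$ letters, when the eavesdropper's side information has $b$ letters. This is a partitioning problem for $m^n$ vectors in dimension $b^n$. For almost every joint distribution with $m>b$, and every rate below an explicit positive threshold, we prove that the optimal leakage is super-exponentially small. It lies between $\exp(-O(n^{m-b+1}))$ and $\exp(-n^{m/b-o(1)})$. For almost every joint distribution with $m\le b$, it is at least $e^{-O(n)}$. Without side information, the task is number partitioning. In that case, for almost every source and every rate below the min-entropy, we show that the optimum is $\exp(-(E_m(R)+o(1))n^m)$, where $E_m(R)$ is an explicit integral that does not depend on the source.
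\end{abstract}

\section{Introduction}
Let $(X^n,Y^n)$ consist of $n$ independent samples from a known distribution $P_{XY}$, with $|\X|=m\ge2$ and $|\mathcal Y|=b\ge1$. An encoder observes $X^n$ and outputs a key $A=f(X^n)\in\{1,\dots,k\}$. An eavesdropper observes $Y^n$. The leakage of $f$ and the optimal leakage are
\[
\Delta(f)=\tfrac12\bigl\|P_{AY^n}-u_A\times P_{Y^n}\bigr\|_1,\qquad \Delta_n(k)=\min_f\Delta(f),
\]
where $u_A$ is uniform. We say that a sequence $k=k_n\ge2$ has rate $R$ if $\frac1n\log k_n\to R$. Logarithms are natural.

This is a discrepancy problem. Attach to a letter $x$ the vector $v_x=(P_{XY}(x,y))_y\in\mathbb R^b$, and to a word $\bx\in\X^n$ the vector $v_\bx=v_{x_1}\otimes\dots\otimes v_{x_n}$. Choosing $f$ means dividing these $m^n$ vectors into $k$ subsets whose sums nearly agree in all $b^n$ coordinates.

The standard solution is random hashing \cite{bbcm}, which gives exponentially small leakage at rates below $H(X|Y)$. See \cite{vv,hayashi} for the case without side information and \cite{rc} for recent work on universal extraction. When leakage is measured by KL divergence, the optimal exponent lies between
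\begin{equation}\label{known}
\max_{0\le s\le1}s\bigl(H_{1+s}(X|Y)-R\bigr)\qquad\text{and}\qquad \sup_{s\ge0}s\bigl(H_{1+s}(X|Y)-R\bigr),
\end{equation}
where $H_{1+s}$ is the conditional R\'enyi entropy used in \cite{lyh}. The two bounds agree above a critical rate. At low rates the first is finite and the second is infinite, and Li, Yao and Hayashi \cite{lyh} show by examples that neither is tight in general. We prove that, for almost every source, the alphabet sizes decide the matter: the exponent is infinite at small positive rates if and only if $m>b$.

\subsection{Number partitioning problem}
When $b=1$, we are partitioning the list of the $m^n$ word probabilities. With $q_a=\mathbb P[A=a]$, the following quantities measure the imbalance of a partition:
\begin{enumerate}
\item[1.] [\emph{Min-Difference}] $\max_a q_a-\min_a q_a$,
\item[2.] [\emph{Min-Max}] $\max_a q_a-1/k$,
\item[3.] [\emph{Max-Min}] $1/k-\min_a q_a$,
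\item[4.] [\emph{Entropic}] $D(q\|u_A)=\log k-H(A)$,
\item[5.] [\emph{$\alpha$-divergence}] the R\'enyi divergence $D_\alpha(u_A\|q)$, for fixed $0<\alpha<\infty$.
\end{enumerate}
For an arbitrary list, a truncated Huffman algorithm comes within $0.0861$ bits of the entropic optimum \cite{cgv}. Ahmadypour and Gohari \cite{ag} introduce the fifth objective and prove an additive guarantee for it. They also show that this algorithm exactly solves a source coding problem with a free channel, and they suggest bringing information-theoretic objectives to discrepancy theory. Their paper is our starting point. An additive guarantee does not reveal how small the optimum is for a long block. For two subsets and independent random numbers, the size of the optimum was found in \cite{kklo}. Our list is far from independent, since it has only $m-1$ free parameters.

\subsection{New decay rates}
``Almost every'' refers to Lebesgue measure on the probability simplex. Theorem~\ref{main1} defines a rate $R_L>0$ from the Lewis weights of the vectors $v_x$. It shows that for almost every source with $m>b$, and every $R<R_L$,
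\[
\exp\bigl(-O(n^{m-b+1})\bigr)\le\Delta_n(k)\le\exp\bigl(-n^{m/b-o(1)}\bigr).
\]
For almost every source with $m\le b$, it shows that $\Delta_n(k)\ge e^{-O(n)}$. The KL leakage lies between $2\Delta(f)^2$ and $e^{O(n)}\Delta(f)^2$, by Pinsker's inequality and the $\chi^2$ bound. So for almost every source with $m>b$, the upper bound in \eqref{known} is the true value on $[0,R_L)$.

For $b=1$, the rate $R_L$ is the min-entropy and cannot be increased. Theorem~\ref{main2} gives the exact leading term of the logarithm of the optimum below this rate, for almost every source and all five objectives. For $b\ge2$ our two powers of $n$ do not match, and we do not claim that $R_L$ is optimal.

The proofs depend on how small an integer polynomial can be at a typical point. For fixed degree this is answered by the theorems of Sprind\v zuk \cite{spr} and of Kleinbock and Margulis \cite{km}. For growing degree, Amoroso \cite{amo} and Mikhailov \cite{mik} found the right order of magnitude, at complex and real points respectively, with an unspecified constant. Lemma~\ref{sharp} gives the sharp constant for boxes of exponential height. We also borrow von Neumann's pairing trick \cite{vn}, sampling by Lewis weights \cite{cp}, and the absorption idea \cite{rrs} of reserving small structures that later repair an approximate solution.

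Section~\ref{s2} collects the tools. Section~\ref{s3} treats privacy amplification, and Section~\ref{s4} treats number partitioning.

\section{Preliminaries}\label{s2}
Implied constants may depend on the source and on fixed parameters. We write $|I|$ for the measure of $I\subset\mathbb R^d$, and $\|g\|_1$ for the sum of the absolute values of the coefficients of a polynomial $g$. We use the following known facts.

\begin{enumerate}
\item[(F1)] (Remez inequality \cite{bg}.) Let $g\ne0$ be a real polynomial of degree at most $D$, where $D\ge1$. If $I$ is a cube and $E\subset I$, then $\sup_I|g|\le(4d|I|/|E|)^D\sup_E|g|$. Hence $|g|\le\tau\sup_I|g|$ on at most a fraction $4d\,\tau^{1/D}$ of $I$. If $I$ has side at least $1/2$ and lies in a fixed bounded region, then $\sup_I|g|\ge e^{-O(D)}\|g\|_1$.
\item[(F2)] (\cite{mahler}.) If $g=\prod g_i$ in $d$ variables, then $\prod\|g_i\|_1\le2^{d\deg g}\|g\|_1$.
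\item[(F3)] Let $\Lambda$ be a Euclidean lattice of rank $N$ with dual $\Lambda^*$. It has a nonzero vector of norm at most $\sqrt N\cov(\Lambda)^{1/N}$, where $\cov$ denotes covolume. The annihilator $\Gamma^\perp\subset\Lambda^*$ of a primitive sublattice $\Gamma$ has covolume $\cov(\Gamma)/\cov(\Lambda)$. If all nonzero vectors of $\Lambda^*$ have norm at least $\lambda$, then $\Lambda$ has covering radius at most $N/\lambda$ \cite{ban}.
\item[(F4)] (Matrix Chernoff bound \cite{tropp}.) If $0\preceq Z_i\preceq\mu I$ are independent $N\times N$ matrices and $\sum\mathbb EZ_i\succeq\lambda I$, then $\sum Z_i\succeq\frac\lambda2I$ except with probability $Ne^{-\lambda/(8\mu)}$.
\end{enumerate}

The next lemma is the non-divergence argument of \cite{km}, run on dyadic cubes so that the bound is linear in the rank. We write $\hat I$ for the parent of a dyadic cube $I$.

\begin{lemma}\label{nondiv}
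Let $U$ be a half-open unit cube, and let a lattice $\Lambda$ of rank $N$ carry a Euclidean norm that depends continuously on $\theta\in U$. Let $c_\Gamma(\theta)$ be the covolume of a nonzero primitive sublattice $\Gamma$. Call $(\Gamma,I)$ \emph{critical} if $I$ is a dyadic subcube of $U$ and $\sup_Ic_\Gamma\le1<\sup_{\hat I}c_\Gamma$. Suppose that, for some $E\subset U$, $\epsilon\le1$ and $\beta$,
\begin{enumerate}
\item[(a)] $\sup_Uc_\Gamma>1$ for every $\Gamma$;
\item[(b)] $|\{\theta\in I\setminus E:c_\Gamma(\theta)<\epsilon\}|\le\beta|I|$ for every critical pair.
\end{enumerate}
Then, outside $E$ and a further set of measure at most $N\beta$, all nonzero vectors of $\Lambda$ have norm at least $\epsilon$.
\end{lemma}
\begin{proof}
Set $\mathcal F_U=\emptyset$. Recursively, let $\mathcal F_I\supset\mathcal F_{\hat I}$ be a maximal chain of nonzero primitive sublattices with $\sup_Ic_\Gamma\le1$. By maximality of $\mathcal F_{\hat I}$, each $\Gamma\in\mathcal F_I\setminus\mathcal F_{\hat I}$ is critical with $I$. Each point lies in the cubes of at most $N$ such pairs, so these cubes have total measure at most $N$. Thus, outside $E$ and a set of measure $N\beta$, every member of the chain $\mathcal F_\theta=\bigcup_{I\ni\theta}\mathcal F_I$ has $\epsilon\le c_\Gamma(\theta)\le1$. Any other nonzero primitive sublattice that is comparable with all members has $c_\Gamma(\theta)\ge1$, by maximality and continuity.

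Given $z\ne0$, let $\Gamma$ be the largest member of $\mathcal F_\theta\cup\{0\}$ that does not contain $z$, and put $c_{\{0\}}=1$. The smallest primitive sublattice $\Gamma'$ containing $\Gamma$ and $z$ is comparable with all members. Hence $z$ has norm at least $c_{\Gamma'}(\theta)/c_\Gamma(\theta)\ge\epsilon$.
\end{proof}

\section{The Privacy Amplification Problem}\label{s3}
Let $V$ be the $b\times m$ matrix with columns $v_x$. For a function $g$ on words of a common length, write $V[g]=\sum_\bx g(\bx)v_\bx$. A \emph{signed set} is such a function with values in $\{0,\pm1\}$, and its words are those in its support.

Suppose that $m>b$ and that any $b$ columns of $V$ are independent. By Lewis' theorem \cite{lewis,cp}, there are an invertible matrix $B$, unit vectors $e_x$, and unique weights $w_x>0$ such that
\begin{equation}\label{lewis}
Bv_x=w_xe_x,\qquad \sum_xw_xe_xe_x^{\mathsf T}=I .
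\end{equation}
Define
\[
R_L=-\log\max_xw_x .
\]
We have $R_L>0$. Indeed, $w_x\ge1$ would make $e_x$ orthogonal to all the other $e_{x'}$, which span $\mathbb R^b$. For example, if $b=1$, then $w_x=P_X(x)$ and $R_L$ is the min-entropy $H_\infty(X)$. If $m=3$, $b=2$ and $v_3=v_1+v_2$, then all weights equal $2/3$ and $R_L=\log\frac32$.

\begin{theorem}\label{main1}
For almost every $P_{XY}$, the following hold for every sequence $k=k_n\ge2$ with a finite rate $R$.
\begin{enumerate}
\item[(i)] If $m>b$ and $R<R_L$, then $\Delta_n(k)\le\exp(-n^{m/b-o(1)})$.
\item[(ii)] If $m>b$, then $\Delta_n(k)\ge\exp(-O(n^{m-b+1}))$.
\item[(iii)] If $m\le b$, then $\Delta_n(k)\ge e^{-O(n)}$.
\end{enumerate}
\end{theorem}

We first prove two lemmas. Fix $m>b$ and $1<\gamma<m/b$. For a large integer $l$, we write $\xi\approx\xi'$ if $\|\xi-\xi'\|\le\exp(-l^\gamma+O(l))$, uniformly in all choices made. This relation survives multiplication by $e^{O(l)}$ and summation of $e^{O(l)}$ terms. In particular, both lemmas are unaffected when an injective linear map is applied to the columns of $V$. So a statement for almost every matrix holds for almost every distribution.

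\begin{lemma}\label{dense}
For almost every $V$ and all large $l$, there is $D\le l$ with the following property. For each letter $j$ and each $\phi\in[-1,1]$, there is $G:\X^D\to\mathbb Z$ with $|G|\le e^l$ and $V[G]\approx\phi\,v_j^{\otimes D}$.
\end{lemma}
\begin{proof}
We may take $V=(I_b\ \Theta)$, with $\Theta$ in a fixed unit cube $U$. Choose $\sigma<1/b$ with $1+\sigma(m-b)>\gamma$, and put
\[
D=\lfloor l^\sigma\rfloor,\quad N=\tbinom{D+m-1}{m-1},\quad N_b=\tbinom{D+b-1}{b-1},\quad \rho=N_b/N,\quad T=e^{l/(2\rho)} .
\]
Then $DN_b=O(l^{\sigma b})$, and $T\ge\exp(l^\gamma)$ for large $l$. Let $\Lambda$ be the lattice of symmetric integer tensors in $(\mathbb R^m)^{\otimes D}$. It has rank $N$. Give it the norm $(\|G\|^2+T^2\|V[G]\|^2)^{1/2}$.

The covolume of a sublattice $\Gamma$ of rank $r$ equals its standard covolume times
\[
\delta_\Gamma(V)=\det(I+T^2S^*S)^{1/2},
\]
where $S$ is the $N_b\times r$ matrix of $G\mapsto V[G]$ on the span of $\Gamma$, in orthonormal bases. By the Cauchy--Binet formula, $\delta_\Gamma$ is the norm of a vector of real polynomials of degree at most $DN_b$ in the entries of $V$. This description also makes sense for complex matrices. Since $I\preceq VV^{\mathsf T}\preceq O(1)I$, we have $\delta_\Lambda=T^{N_b}e^{O(DN_b)}$ on $U$. We claim that
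\begin{equation}\label{supdelta}
\sup_U\delta_\Gamma\ge T^{\rho r}e^{-O(DN_b)} .
\end{equation}
As in \cite{abrs}, the reason is irreducibility. Let $W$ consist of $b$ rows of a Haar-random $m\times m$ unitary matrix. On symmetric tensors, $(W^*W)^{\otimes D}$ is a projection of rank $N_b$, and its mean is $\rho I$ by Schur's lemma. So for $W$, the eigenvalues $\lambda_i$ of $S^*S$ lie in $[0,1]$ and have expected sum $\rho r$. Concavity gives $\log(1+T^2\lambda_i)\ge2\lambda_i\log T$, and hence $\mathbb E\log\delta_\Gamma(W)\ge\rho r\log T$. Write $W=W_1(I_b\ \Theta')$. Since $\|W_1\|\le1$, the coefficient bound in (F1) gives
\[
\delta_\Gamma(W)\le\delta_\Gamma\bigl((I_b\ \Theta')\bigr)\le\bigl(O(1)(1+\|\Theta'\|)\bigr)^{DN_b}\sup_U\delta_\Gamma .
\]
Here $\|\Theta'\|\le1/|\det W_1|$, whose logarithm is integrable. Taking expected logarithms proves \eqref{supdelta}.

Apply Lemma~\ref{nondiv} to $\Lambda^*$, with the dual norm multiplied by $e^{5l/8}$, with $E=\emptyset$ and $\epsilon=e^{-l/8}$. Every nonzero primitive sublattice is some $\Gamma^\perp$, of rank $r'=N-r\ge1$. By (F3), its covolume is $e^{5lr'/8}\delta_\Gamma/\delta_\Lambda$ times its standard covolume. The latter is at least $m^{-Dr'}$, because $\Lambda^*$ has an orthogonal basis with lengths at least $m^{-D}$. By \eqref{supdelta}, the supremum of the covolume is at least $e^{(l/8-o(l))r'}$, which gives (a). By (F1) for $\delta_\Gamma^2$ on $\hat I$, condition (b) holds with $\beta=O(\epsilon^{1/(DN_b)})$.

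The numbers $N\beta$ are summable over $l$. So for almost every $\Theta$ and all large $l$, all nonzero dual vectors have unscaled norm at least $e^{-3l/4}$. By (F3), $\Lambda$ has covering radius at most $Ne^{3l/4}$. Let $G\in\Lambda$ be nearest to $\phi$ times the indicator of the word $j\cdots j$. Then $|G|\le e^l$ and $\|V[G]-\phi v_j^{\otimes D}\|\le Ne^{3l/4}/T$.
\end{proof}

A partition can use each word only once, so the large coefficients of $G$ must be replaced by signs. This is the main step.

\begin{lemma}\label{signed}
For almost every $V$, there is an integer $C$ with the following property. For every $M$ there is an integer $C'$ such that, for all large $l$, each letter $j$, each $\phi\in[-1,1]$, and each set $Z$ of at most $e^{Ml}$ words of length $L=C'l$, some signed set $g$ on $\X^L$ satisfies:
\begin{enumerate}
\item[(i)] $g$ has at most $e^{Cl}$ words, and none of them is in $Z$;
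\item[(ii)] each word of $g$ has between $l$ and $Cl$ letters different from $j$;
\item[(iii)] $V[g]\approx\phi\,v_j^{\otimes L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a reduction.} It suffices to prove the following for some constant $C_2$. Whenever $|\phi|\le e^{-C_2l}$, there is a signed set of words of a common length at most $C_2l$, each with at least $l$ letters different from $j$, that represents $\phi$ times the corresponding power of $v_j$ up to $\approx$.

To see this, split a given $\phi\in[-1,1]$ into $\lceil e^{C_2l}\rceil$ equal parts. Represent each part by such a set, pad its words with $j$'s to length $L$, and permute the positions. This leaves the target $v_j^{\otimes L}$ unchanged. If $C'\ge2C_2$, a random permutation sends a word of the set to any given word with probability at most $1/\binom Ll\le(C')^{-l}$. So a new copy meets $Z$ or an earlier copy with probability at most
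\[
m^{C_2l}\bigl(e^{Ml}+\lceil e^{C_2l}\rceil m^{C_2l}\bigr)(C')^{-l},
\]
which is below one for large $C'$. The copies can therefore be chosen disjoint from $Z$ and from each other, and their sum satisfies (i)--(iii) with $C$ independent of $M$.

\emph{Step 2: signs in place of large coefficients.} Put
\[
s_z=v_j\otimes v_z+v_z\otimes v_j,\qquad \omega_{x,z}=v_x\otimes v_z-v_z\otimes v_x .
\]
Since $m>b$, we can write $v_j=\sum_{z\ne j}\lambda_zv_z$. Hence $v_j\otimes v_j=\frac12\sum_{z\ne j}\lambda_zs_z$.

Let $L_0=C_0l$, where $C_0\ge12$ is chosen in Step 3. By the Gilbert--Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^{L_0}$ with $K=4^l$ codewords and minimum weight at least $L_0/4$. For $\bz\in(\X\setminus\{j\})^{L_0}$ and $\bc\in\mathcal C$, let $t_{\bz,\bc}$ be the tensor product whose $i$th factor is $\omega_{j,z_i}$ if $c_i=1$, and $s_{z_i}$ if $c_i=0$.

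For $\sigma\in\mathbb F_2^{L_0}$, let $\langle\bz,\sigma\rangle$ be the word of length $2L_0$ whose $i$th pair is $(j,z_i)$ if $\sigma_i=0$, and $(z_i,j)$ otherwise. Its vector is $\bigotimes_i\frac12(s_{z_i}+(-1)^{\sigma_i}\omega_{j,z_i})$. Summing over any of the $K$ cosets of $\mathcal C^\perp$ gives
\begin{equation}\label{coset}
\sum_{\sigma\in\sigma_0+\mathcal C^\perp}v_{\langle\bz,\sigma\rangle}=\frac1K\sum_{\bc\in\mathcal C}(-1)^{\sigma_0\cdot\bc}\,t_{\bz,\bc}.
\end{equation}
With $D$ from Lemma~\ref{dense}, our target is
\[
\phi\,v_j^{\otimes(2L_0+D)}=\sum_\bz\frac1K\,t_{\bz,0}\otimes\phi_\bz v_j^{\otimes D},\qquad\phi_\bz=K\phi\prod_i\frac{\lambda_{z_i}}2 .
\]
If $C_2$ is large in terms of $C_0$, then $|\phi_\bz|\le1$. Let $G_\bz$ be given by Lemma~\ref{dense} for $\phi_\bz$. For each $\bz$ and each $\bu\in\X^D$, choose $|G_\bz(\bu)|\le K$ distinct cosets. For all $\sigma$ in these cosets, include the concatenation $\langle\bz,\sigma\rangle\bu$ with the sign of $G_\bz(\bu)$. This defines a signed set $g_0$, and \eqref{coset} gives
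\begin{equation}\label{left}
V[g_0]\approx\phi\,v_j^{\otimes(2L_0+D)}+\sum_{\bz,\,\bu,\,\bc\ne0}\chi_{\bz,\bu,\bc}\;t_{\bz,\bc}\otimes v_\bu,\qquad|\chi_{\bz,\bu,\bc}|\le1 .
\end{equation}

\emph{Step 3: cancelling the last sum.} We use induction on $b$. If $b=1$, every $\omega_{x,z}$ vanishes and we are done. Let $b\ge2$. For fixed $z$, the vectors $\omega_{x,z}$ with $x\ne z$ are the images of the vectors $v_x\bmod v_z$ under an injective linear map. The latter form a $(b-1)\times(m-1)$ matrix, and $\gamma<m/b\le(m-1)/(b-1)$. By Fubini's theorem, for almost every $V$ the lemma holds for each of these $m$ families.

Let $C_1$ be a common value of $C$ for the families. Take $M=C_1+2$, and let $C_1'$ be a common value of $C'$, which Step 1 allows us to enlarge. Number the letters $1,\dots,m$ and put $l_z=(2C_1)^zl$. The intervals $[l_z,C_1l_z]$ are disjoint. Choose $C_0$ so that $L_0/(4m)\ge C_1'l_m$.

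Consider a term $(\bz,\bu,\bc)$ of \eqref{left}. Since $\bc$ has weight at least $L_0/4$, there are a letter $z$ and a set $S$ of $C_1'l_z$ indices with $c_i=1$ and $z_i=z$ for $i\in S$. The induction hypothesis, with parameter $l_z$, gives a signed set $g'$ on $(\X\setminus\{z\})^S$ such that
\[
\sum_\bx g'(\bx)\bigotimes_{i\in S}\omega_{x_i,z}\approx-\chi_{\bz,\bu,\bc}\bigotimes_{i\in S}\omega_{j,z}.
\]
Tensor both sides with the remaining factors of $t_{\bz,\bc}\otimes v_\bu$. The right side then cancels our term. On the left, each word $\bx$ of $g'$ expands into $2^{L_0}$ distinct words with coefficients $\pm1$. These words share a \emph{pattern}, by which we mean their sequence of $L_0$ unordered pairs together with $\bu$. For a fixed term, different $\bx$ give different patterns.

We must make sure that no word is used twice. In a new pattern, the number of pairs not containing $j$ lies in $[l_z,C_1l_z]$. In a pattern of $g_0$ this number is zero. So a new pattern does not occur in $g_0$, and it determines $z$. It then determines $\bz$, because $z_i$ is the partner of $j$ when the $i$th pair contains $j$, and $z_i=z$ otherwise. Thus two terms can produce the same pattern only if they have the same $(\bz,\bu,z)$. There are fewer than $K$ such terms. We treat them in turn, forbidding the at most $Ke^{C_1l_z}\le e^{Ml_z}$ words $\bx$ whose patterns are already in use.

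Adding all these words to $g_0$ gives a signed set. There are $e^{O(l)}$ terms, so it represents the target up to $\approx$. Its words have length $2L_0+D$ and at least $L_0\ge l$ letters different from $j$, as Step 1 requires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
(i) Fix a rational $\gamma\in(1,m/b)$. We replace $v_x$ by $Bv_x$ from \eqref{lewis}, which changes all errors by a factor $e^{O(n)}$. Taking tensor products gives
\[
v_\bx=w_\bx e_\bx,\qquad\|e_\bx\|=1,\qquad w_\bx\le e^{-nR_L},\qquad\sum_{\bx\in\X^n}w_\bx e_\bx e_\bx^{\mathsf T}=I .
\]
Put $\epsilon=(R_L-R)/4$, $p=e^{-\epsilon n}$ and $s=e^{\epsilon n/2}$. Take $C$ and $C'$ from Lemma~\ref{signed} with $M=C+1$. Let $l=\lfloor\delta n\rfloor$, where $\delta>0$ is so small that $C'l\le n/m$ and Hamming balls of radius $2Cl$ contain at most $s$ words.

\emph{A sparse pool.} Put each word in a set $\mathcal B$ independently with probability $p$. By (F4), with probability tending to one,
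\[
\sum_{\bx\in\mathcal B}w_\bx e_\bx e_\bx^{\mathsf T}\succeq\tfrac p2I .
\]
The probability that some ball of radius $2Cl$ contains $n$ words of $\mathcal B$ is at most $m^n(ps)^n\to0$. Fix a pool $\mathcal B$ that satisfies the inequality and has no such ball.

\emph{Reserved words.} For each $\bx\in\mathcal B$ and each class $h\in\{1,2\}$ we build a \emph{kit}. It consists of $2n^m$ signed sets $g$, with $V[g]\approx\pm2^{-i}v_\bx$ for $1\le i\le n^m$ and both signs. To obtain one, apply Lemma~\ref{signed} on $C'l$ positions where $\bx$ has its most frequent letter, and keep the other positions. All words of the kit lie within distance $Cl$ of $\bx$, so a kit has at most $s$ words. All signed sets in all kits can be made disjoint. Indeed, a new set can only meet the kits of pool words within distance $2Cl$ of $\bx$, and these contain at most $4n^{m+1}e^{Cl}\le e^{Ml}$ words.

\emph{A random partition.} Index the subsets by $\mathbb Z_k$. A \emph{link} is a pair $(a,a+2^i)$ with $0\le i<J=\lceil\log_2k\rceil$. Assign each kit independently to a uniformly random link. Put its positive words in the first subset of the link and its negative words in the second. Put every word outside the kits in an independent uniform subset. Exchanging the positive and negative words of one signed set $g$ transfers $V[g]$ along its link.

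Each word lands in a uniform subset, so the error of subset $a$ is a centered sum
\[
\sum_\bx\bigl(\mathbf 1[f(\bx)=a]-1/k\bigr)v_\bx=\xi_a^1+\xi_a^2 .
\]
Here $\xi_a^2$ collects the words in kits of class 1, and $\xi_a^1$ collects all other words. Thus $\xi_a^h$ is independent of the assignment of the class $h$ kits, and $\sum_a\xi_a^h=0$.

Fix a link and a class $h$. Let $\mathcal B'$ be the set of pool words whose class $h$ kit is on this link, and let $\Sigma=\sum_{\bx\in\mathcal B'}w_\bx e_\bx e_\bx^{\mathsf T}$. By (F4), $\Sigma\succeq\pi I$ with $\pi=p/(4kJ)$, except with doubly exponentially small probability. In that case every vector $\xi$ satisfies
\begin{equation}\label{frame}
\xi=\sum_{\bx\in\mathcal B'}\langle\Sigma^{-1}e_\bx,\xi\rangle\,v_\bx .
\end{equation}
Condition on the assignment of class $h$, and put $r=\Sigma^{-1}e_\bx$, so that $\|r\|\le1/\pi$. The number $\langle r,\xi_a^h\rangle$ is a sum of independent centered terms, one for each kit or free word involved. Each term is at most $se^{-nR_L}/\pi\le e^{-\epsilon n}$ in absolute value. By Cauchy--Schwarz within each kit, the total variance is at most
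\[
\frac sk\sum_{\bx'}\langle r,v_{\bx'}\rangle^2\le\frac{s\,e^{-nR_L}}{k\pi^2}=e^{-3\epsilon n/2+o(n)} .
\]
By Bernstein's inequality, $|\langle r,\xi_a^h\rangle|\le1$ except with doubly exponentially small probability. There are only $e^{O(n)}$ choices of link, $h$, $a$ and $\bx$. Fix an outcome in which all these bounds hold.

\emph{Repair.} For each $h$ and each pair $(a,a')$, send $\xi_a^h/k$ from $a$ to $a'$. Use the links given by the binary digits of $a'-a\bmod k$, in increasing order. These transfers would leave every subset with error $\frac1k\sum_{a,h}\xi_a^h=0$. A given link is used by at most one pair for each difference $a'-a$, and so by at most $k$ pairs. By \eqref{frame}, its class $h$ load is therefore $\sum_{\bx\in\mathcal B'}\psi_\bx v_\bx$ with $|\psi_\bx|\le1$. Expand each $\psi_\bx$ to $n^m$ binary digits, and exchange the corresponding signed sets in the kit of $\bx$. The resulting partition has
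\[
\Delta(f)\le e^{O(n)}\bigl(2^{-n^m}+e^{-l^\gamma}\bigr).
\]
Letting $\gamma$ increase to $m/b$ proves (i).

(ii) For any $f$, let $g=k\mathbf 1_{f^{-1}(1)}-1$. This integer-valued function has no zeros, and the $\ell_1$ norm of $V[g]$ is at most $2k\Delta(f)$. Put $d=m-b$. For almost every $V$ there is $\zeta\in\mathbb R^b$ with $\zeta^{\mathsf T}V=(1,\theta_1,\dots,\theta_d,0,\dots,0)$. The map $V\mapsto\theta$ pulls null sets back to null sets. We have $\langle\zeta^{\otimes n},V[g]\rangle=F(\theta)$, where $F$ is an integer polynomial of degree at most $n$ with $\|F\|_1\le km^n$. Its constant term $g(1\cdots1)$ is nonzero. Mikhailov's theorem \cite{mik} says that, for almost every $\theta\in\mathbb R^d$, every nonzero integer polynomial $F$ satisfies
\[
|F(\theta)|\ge\exp\bigl(-C_\theta(\deg F+\log\|F\|_1)^{d+1}\bigr).
\]
This gives (ii).

(iii) Almost every $V$ is injective. Then $\|V[g]\|\ge e^{-O(n)}\|g\|\ge e^{-O(n)}$ for the same $g$.
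\end{proof}

\begin{remark}
Some sources must be excluded. If all probabilities are multiples of $1/q$ and $k$ does not divide $q^n$, then $\Delta_n(k)\ge1/(kq^n)$.
\end{remark}

\section{Number Partition Problem}\label{s4}
\subsection{The exact decay}
Now let $b=1$. Define
\[
E_m(R)=\int\bigl(H(Q)-R\bigr)_+\,dQ_1\cdots dQ_{m-1},
\]
where the integral is over all distributions $Q$ on $m$ letters and $(t)_+=\max\{t,0\}$.

\begin{theorem}\label{main2}
For almost every $P_X$, and every sequence $k=k_n\ge2$ with rate $R<H_\infty(X)$,
\[
\lim_{n\to\infty}-\frac1{n^m}\log\Delta_n(k)=E_m(R).
\]
The same limit holds for the optimal values of objectives 1--3. For objectives 4 and 5 the limit is $2E_m(R)$.
\end{theorem}

For example, $E_2(0)=1/2$. So for almost every biased coin, the fairest bit computable from $n$ tosses has bias $e^{-(1/2+o(1))n^2}$. The range of rates is best possible. If $R>H_\infty(X)$, the likeliest word alone forces $\Delta_n(k)\ge e^{-nH_\infty(X)}-1/k$, which is only exponentially small.

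\subsection{Small values of integer polynomials}
Let $U=[0,1)^d$. A direct use of Lemma~\ref{nondiv} loses a constant factor in the exponent. To avoid this, we show that near a typical point an integer polynomial behaves as if its degree were much lower. Write $\|F\|_{\theta,r}=\|F(\theta+r\,\cdot)\|_1$. This norm is submultiplicative.

\begin{definition}
A point $\theta\in U$ is \emph{$(\delta,a)$-flat at scale $r$} if there are a nonzero integer polynomial $F$ and a real $D\ge\max\{1,\deg F\}$ with $\|F\|_1\le e^{aD}$ and $\|F\|_{\theta,r}\le r^{\delta D}$.
\end{definition}

\begin{lemma}\label{flat}
Let $c_d=4^{-d}$ and $a\ge d$. For large $\ell$, the points that are $(\ell^{-c_d},a)$-flat at scale $r=e^{-\ell}$ have measure at most $d\,e^{-\sqrt\ell}$.
\end{lemma}
\begin{proof}
We use induction on $d$. For $d=0$ there is no flat point, since a nonzero integer has absolute value at least one. Let $d\ge1$, $\delta=\ell^{-c_d}$ and $\gamma=\delta/4$, and let $F,D$ witness that $\theta$ is flat.

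Let $F_i$ be the nonconstant irreducible factors of $F$, with multiplicity, and put $D_i=\deg F_i+a^{-1}\log\|F_i\|_1$. By (F2), $\sum D_i\le3D$ and
\[
\prod\|F_i\|_{\theta,r}\le2^{dD}r^{\delta D}\le r^{3\gamma D}.
\]
Hence some $i$ has $\|F_i\|_{\theta,r}\le r^{\gamma D_i}$. Rename this factor $F$, and rename $D_i$ as $D$.

There are $\exp(O(\gamma^{-d-1}))$ possible $F$ with $D<2/\gamma$. Each has $|F(\theta)|\le r^{\gamma\deg F}$, which confines $\theta$ to a set of measure $O(r^\gamma)$ by (F1). As $c_d(d+1)\le\frac12<1-c_d$, these sets have total measure at most $e^{-\sqrt\ell}$.

Suppose now that $D\ge2/\gamma$. We claim that $\theta'=(\theta_1,\dots,\theta_{d-1})$ is $(\gamma^2/32,a+1)$-flat. Since $\gamma^2/32\ge\ell^{-c_{d-1}}$, this completes the induction. Let $\mu$ be the degree of $F$ in its last variable, and write $F(x',\theta_d+y)=\sum_{i\le\mu}P_i(x')y^i$. Then
\begin{equation}\label{lowcoef}
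\|P_i\|_{\theta',r}\le r^{\gamma D/2}\qquad\text{for }i\le\gamma D/2 .
\end{equation}
If $\mu\le\gamma D/2$, the leading coefficient $P_\mu$ is a nonzero integer polynomial and proves the claim.

Otherwise, let $S$ be the resultant of $F$ and $\partial_dF$ in the last variable. It is a nonzero integer polynomial, because $F$ is irreducible. Moreover $\deg S\le2D^2$ and $\|S\|_1\le(De^{aD})^{2D}\le e^{2(a+1)D^2}$. The resultant is invariant under translation of the last variable, so it is the Sylvester determinant formed from the $P_i$. That matrix has order at most $2D$, and its entries have $\|\cdot\|_{\theta',r}$-norm $e^{O(D)}$. By \eqref{lowcoef}, the columns for the $\lfloor\gamma D/2\rfloor\ge\gamma D/4$ lowest powers of $y$ have entries of norm at most $Dr^{\gamma D/2}$. Since $\gamma^2\ell\to\infty$,
\[
\|S\|_{\theta',r}\le e^{O(D^2)}r^{\gamma^2D^2/8}\le r^{(\gamma^2/32)\,2D^2}.
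\]
This proves the claim.
\end{proof}

\begin{lemma}\label{sharp}
Fix $d\ge1$ and $a\ge1$. For each $n$, let numbers $0\le H_t\le e^{an}$ be given for all exponents $t$ of total degree at most $n$. Let $\mathcal P_n$ be the set of integer polynomials $\sum F_t\theta^t$ with $|F_t|\le H_t$, and put $\mathsf v_n=\sum_t(\log H_t)_+$. Let $\mathcal G_n$ be a set of at most $e^{an}$ polynomials $G$ of degree at most $n$, each having $\|G\|_1\le e^{an}$ and rational coefficients with a common denominator at most $e^{an}$. Then, for almost every $\theta\in U$,
\[
|F(\theta)-G(\theta)|\ge\exp\bigl(-\mathsf v_n-o(n^{d+1})\bigr)
\]
uniformly over $F\in\mathcal P_n$ and $G\in\mathcal G_n$ with $F\ne G$.
\end{lemma}
\begin{proof}
Put $N=\binom{n+d}d$ and $\nu=\lceil n^{1-c_d/3}\rceil$. Let $E_n$ be the set of points that are $(\ell^{-c_d},3a+d)$-flat at some dyadic scale $e^{-\ell}$ with $\ell\ge n^{1/3}$. By Lemma~\ref{flat}, $\sum_n|E_n|<\infty$.

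Consider a dyadic cube $I\not\subset E_n$ whose parent has side $r\le\exp(-n^{1/3})$. Then $r^\nu\le\exp(-n^{5/4})$. By (F1), every nonzero integer polynomial $F$ with $\deg F\le n$ and $\|F\|_1\le e^{3an}$ has
\begin{equation}\label{notflat}
\sup_I|F|\ge e^{-O(n)}r^\nu .
\end{equation}
Also, if $g\ne0$ has degree at most $2n$ and $\sup_{\hat I}|g|\ge r^{4\nu}\|g\|_1$, then for $r^\nu\le\tau\le1$,
\begin{equation}\label{local}
\bigl|\{\theta\in I:|g(\theta)|\le\tau\sup\nolimits_{\hat I}|g|\}\bigr|=O(\tau^{1/(6\nu)})\,|I| .
\end{equation}
Indeed, on $\hat I$ the polynomial $g$ differs from a Taylor polynomial of degree $6\nu$ by at most $4^n\|g\|_1r^{6\nu}\le\frac\tau2\sup_{\hat I}|g|$. Now apply (F1) to the Taylor polynomial.

\emph{Differences of elements of $\mathcal P_n$.} Let $\Lambda$ be the lattice of integer polynomials supported on the $t$ with $H_t\ge1$. With products and sums over these $t$, put
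\[
\epsilon=e^{-\nu\log^2n},\quad H_t'=\frac{4\sqrt N}{\epsilon}H_t,\quad T=e^{n^{3/2}}\prod H_t',\quad\|F\|_*^2=\sum(F_t/H_t')^2 .
\]
Then $\log T=\mathsf v_n+o(n^{d+1})$. We apply Lemma~\ref{nondiv} to the norm $(\|F\|_*^2+T^2F(\theta)^2)^{1/2}$. Let $\kappa$ be the covolume of $\Gamma$ for $\|\cdot\|_*$, and let $Q_i$ be an orthonormal basis of its span. Then
\[
c_\Gamma^2=\kappa^2\Bigl(1+T^2\sum Q_i^2\Bigr),\qquad\kappa\ge1/\prod H_t',\qquad1\le\|Q_i\|_1\le e^{O(n)} .
\]
So $\sup_Uc_\Gamma\ge e^{n^{3/2}-O(n)}$, which gives (a).

Let $(\Gamma,I)$ be critical with $I\not\subset E_n$. Since $\sup_Ic_\Gamma\le1$, (F1) forces $r\le\exp(-n^{1/3})$. Since $\kappa\le1$, (F3) gives a nonzero $F\in\Gamma$ with $\|F\|_*\le\sqrt N$. This $F$ has $\|F\|_1\le e^{3an}$ and $F^2\le N\sum Q_i^2$. By \eqref{notflat}, $\kappa T\le e^{O(n)}r^{-\nu}$, and hence $\|c_\Gamma^2\|_1\le r^{-3\nu}$. Now \eqref{local}, with $g=c_\Gamma^2$ and $\tau=\epsilon^2$, gives (b) with $\beta=O(e^{-(\log n)^2/3})$.

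Thus there are sets $E_n'\supset E_n$ with summable measures, outside which all nonzero vectors have norm at least $\epsilon$. Distinct $F,F'\in\mathcal P_n$ have $\|F-F'\|_*\le\epsilon/2$. Therefore
\begin{equation}\label{sep}
|F(\theta)-F'(\theta)|\ge\epsilon/(2T)\qquad\text{for }\theta\notin E_n' .
\end{equation}

\emph{Distance to $G$.} We follow the transference idea of \cite{bv}. Fix $G\in\mathcal G_n$, and put $\eta=e^{-n\nu\log^2n}/T$ and $\tau=e^{-n\nu\log n}$. For each $F\ne G$, take the maximal dyadic cubes on which $|F-G|\le\eta$, and discard those contained in $E_n'$. Intersecting dyadic cubes are nested, so by \eqref{sep} the remaining cubes are disjoint, even as $F$ varies.

Let $I$ be one of them. As $\|F-G\|_1\ge e^{-an}$ and $\eta\le e^{-n^{3/2}}$, (F1) shows that $I\ne U$ and $r\le\exp(-n^{1/3})$. After clearing the denominator, \eqref{notflat} gives $\eta\ge\sup_I|F-G|\ge e^{-O(n)}r^\nu$. So \eqref{local} applies to $g=F-G$ with our $\tau$. By maximality $\sup_{\hat I}|F-G|>\eta$, and hence $|F-G|<\tau\eta$ on at most a fraction $O(e^{-(n\log n)/6})$ of $I$.

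Every $\theta\notin E_n'$ with $|F(\theta)-G(\theta)|<\tau\eta$ lies in one of these cubes. Summing over the cubes and over $G$ gives a bound that is summable in $n$. Since $-\log(\tau\eta)=\mathsf v_n+o(n^{d+1})$, the Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Optimal partitions}
\begin{proof}[Proof of Theorem~\ref{main2}]
Let $p_m$ be the largest letter probability, which we may assume is unique. Put $d=m-1$, $\theta_i=p_i/p_m$ and $N=\binom{n+d}d$. There are $M_t$ words of type $t$, where $M_t$ is the coefficient of $\theta^t$ in $(1+\sum\theta_i)^n$. Each has probability $p_m^n\theta^t$.

For rational $\rho$, let $\mathcal P_n(\rho)$ be the box with $H_t=M_te^{-n\rho}$. By Stirling's formula, $\mathsf v_n=(E_m(\rho)+o(1))n^m$. We may assume that $\theta$ satisfies Lemma~\ref{sharp} for all these boxes, with $\mathcal G_n$ consisting of $0$ and the polynomials $(1+\sum\theta_i)^n/k$ for $2\le k\le m^n$.

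\emph{Lower bound.} Take a rational $\rho<R$. By averaging, in any partition some subset has type counts $F_t$ with $\sum_tF_t/M_t\le N/k$. So $F=\sum F_t\theta^t$ lies in $\mathcal P_n(\rho)$ for large $n$. The sum of this subset differs from $1/k$ by $p_m^n|F(\theta)-G(\theta)|$, where $G=(1+\sum\theta_i)^n/k$. We have $F\ne G$, because $G$ has constant term $1/k$. Hence $\Delta_n(k)\ge\exp(-(E_m(\rho)+o(1))n^m)$. Let $\rho$ increase to $R$.

\emph{Upper bound.} Take a rational $\rho$ with $R<\rho<H_\infty(X)$, and put $E=E_m(\rho)>0$. By the pigeonhole principle and Lemma~\ref{sharp}, for large $j$ there is a nonzero $Q_j\in\mathcal P_j(\rho)$ with
\[
u_j:=-\log|Q_j(\theta)|=(E+o(1))j^m .
\]
Comparing coefficients shows that $\mathcal P_j(\rho)\,\mathcal P_{j'}(\rho)\subset\mathcal P_{j+j'}(\rho)$.

Given a large $u$, subtract $u_j$ for the largest $j$ with $u_j\le u$. The remainder is $o(u)$. Repeat until the remainder is below a constant. The remainders decrease geometrically, so the indices used sum to at most $(1+o(1))(u/E)^{1/m}$. Fix $\epsilon\in(0,1)$, and multiply the corresponding $Q_j$. We obtain constants $C$ and $\epsilon'>0$ such that, for large $n$ and every $0\le u\le(1-\epsilon)En^m$, there are $j\le(1-\epsilon')n$ and $Q\in\mathcal P_j(\rho)$ with
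\[
e^{-u}\le|Q(\theta)|\le Ce^{-u}.
\]

The likeliest type of length $n-j$ has probability at least $1/N$. The integer multiples of its monomial that lie in $\mathcal P_{n-j}(\rho)$ have values spaced at most one apart. These values reach at least $e^{(n-j)(H_\infty(X)-\rho)}/N-1$, which is exponentially large. Multiplying by $Q$, we see that every real $z$ with $|z|\le NCe^{1-u}$ is within $Ce^{-u}$ of the value of an element of $\mathcal P_n(\rho)$.

Apply this for $u=0,1,2,\dots$, each time to the previous remainder. Every $z\in[0,N]$ is then within
\[
\eta=O\bigl(e^{-(1-\epsilon)En^m}\bigr)
\]
of the value of a sum of $O(n^m)$ elements of $\mathcal P_n(\rho)$. Since $\rho>R$, the coefficients of this sum are at most $M_t/(4k)$ in absolute value.

For $0<a<k$, let $\sum_tF_t(a)\theta^t$ be such an approximation to
\[
z_a=\sum_t\bigl(aM_t/k-\lfloor aM_t/k\rfloor\bigr)\theta^t,
\]
and put $F_t(0)=F_t(k)=0$. Let $S_t(a)=\lfloor aM_t/k\rfloor+F_t(a)$, and give subset $a$ exactly $S_t(a)-S_t(a-1)$ words of type $t$. These counts add up to $M_t$. They are nonnegative: if $M_t<4k$, all $F_t(a)$ vanish, and otherwise each count is at least $M_t/(2k)-1$. Every subset sum is within $2\eta$ of $1/k$, so $\Delta_n(k)\le k\eta$. Let $\epsilon\to0$ and let $\rho$ decrease to $R$.

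\emph{The five objectives.} Objectives 1--3 lie between $\Delta(f)/k$ and $2\Delta(f)$. Objectives 4 and 5 are at least a constant times $\Delta(f)^2$, by Pinsker's inequality for R\'enyi divergence \cite{eh}. By Taylor's theorem they are $O(k^2\Delta(f)^2)$ when $k\Delta(f)\le1/2$. Factors of $e^{O(n)}$ do not affect the limits.
\end{proof}

\section{Conclusion}
We treated privacy amplification as a partitioning problem for tensor products. For almost every source, super-exponential secrecy at a positive rate is possible exactly when the source alphabet is larger than the eavesdropper's. Without side information, we found the exact leading exponent of five partitioning objectives, for almost every source and all rates below the min-entropy.

For $m>b\ge2$, two questions remain open. One is the correct power of $n$ between $m/b$ and $m-b+1$. In our proof, the only loss in this power comes from Lemma~\ref{dense}. The other is the largest rate at which the exponent is infinite.

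\end{document}
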